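\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Lip}{\mathrm{Lip}}

\begin{document}

\title[Nearly minimax non-Markovian optimal stopping]{A nearly minimax Longstaff--Schwartz-type algorithm for non-Markovian optimal stopping with Lipschitz payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how accurately a continuous-time optimal stopping problem in the Brownian filtration can be solved from $N$ independent paths of the noise and the reward. We construct a Longstaff--Schwartz-type algorithm with randomized exercise and explicit polynomial architectures. It converges almost surely for every continuous adapted reward with integrable supremum. We then consider payoffs which are Lipschitz, for the uniform metric, in the path of one of two kinds of state. The first is a uniformly elliptic path-dependent SDE with known bounded Lipschitz coefficients, for which we put $H=1/2$. The second is an SDE with bounded Lipschitz path-dependent drift and additive Riemann--Liouville fractional noise of index $H\in(0,1)$. In both cases, the error in the value and the loss of the learned rule are at most $(\log N)^{-1-H}$ times a power of $\log\log N$. No method which sees the payoff only through the $N$ paths has a worst-case error of smaller order than $(\log N)^{-1-H}$.
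\end{abstract}

\maketitle

\section{Introduction}

Let $B$ be a $d$-dimensional Brownian motion with augmented filtration $(\F_t)$, and let $Z$ be a continuous adapted reward on $[0,1]$. The optimal stopping problem asks for the value
\begin{equation}\label{value}
S(0)=\sup_{\tau\le 1}\E[Z(\tau)]
\end{equation}
and for a stopping time which nearly attains it. For a Markovian state and finitely many exercise dates, the standard Monte Carlo tool is the regression algorithm of Longstaff and Schwartz \cite{LS}. Its convergence and its error were studied by Cl\'ement, Lamberton and Protter \cite{CLP}, Egloff \cite{Egloff} and Zanger \cite{Zanger}. Models with delay or fractional noise lead instead to rewards $Z(t)=F(t,X)$ which depend on the whole past of a non-Markovian state $X$. The regressions then take place on a path space.

Bezerra, Ohashi, Russo and de Souza \cite{BORS} extended the algorithm to this setting. They use the skeleton of Le\~ao, Ohashi and Russo \cite{LOR}, which has mesh $\epsilon_k$ and $e_k\asymp\epsilon_k^{-2}$ steps. Their Theorem 4.1 states almost sure convergence at a fixed level $k$, for architectures assumed to be dense, uniformly bounded and of finite Vapnik--Chervonenkis dimension. The value \eqref{value} is approached afterwards by letting $k$ grow. The accompanying error estimate, their Proposition 4.1, carries the factor $6^{e_k}$. For path-dependent SDEs, their Example 5.1 pairs the sampling rate $N^{-2/(e_k+1)}\log N$ with a discretization bound which is at least $\sqrt{\epsilon_k}$. These estimates are informative only when $e_k=O(\sqrt{\log N})$, so together they guarantee at best an overall error of order $(\log N)^{-1/8}$.

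Later, Bayer, Pelizzari and Schoenmakers \cite{BPS} proved convergence of Longstaff--Schwartz regression on signatures, and Horvath et al.\ \cite{Horvath} obtained rates for signature regression of a class of smooth functionals. Goldberg and Chen \cite{GC} treat arbitrary bounded rewards in discrete time by nested conditional simulation. Their cost for accuracy $\varepsilon$ is polynomial in the number of dates, with a degree of order $1/\varepsilon$. Wu and Rus \cite{WR} give sample sizes for stopping problems with finitely many stages and finite sufficient statistics. To our knowledge, the best accuracy attainable for \eqref{value} from $N$ independent paths was not known for Lipschitz path-dependent payoffs.

This article determines that accuracy, up to iterated logarithms, for two classes of states. We construct a regression algorithm whose tuning parameters are explicit functions of $N$. Theorem \ref{consistency} shows that its value and its stopping rule are almost surely asymptotically optimal for \eqref{value}, assuming only $\E\sup|Z|<\infty$. There is a single limit, and no discrete structure or architecture has to be supplied. Now let $X$ solve either
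\begin{itemize}
\item a uniformly elliptic path-dependent SDE with known bounded Lipschitz coefficients, in which case $H=1/2$, or
\item an SDE with bounded Lipschitz path-dependent drift and nonzero additive Riemann--Liouville fractional noise of index $H\in(0,1)$.
\end{itemize}
Let $F$ range over the unit ball of payoffs which are Lipschitz in the path for the uniform norm and $1/2$-H\"older in time. Corollary \ref{rate} and Theorem \ref{lower} give, for large $N$,
\begin{equation}\label{main}
\frac{c}{(\log N)^{1+H}}\le\inf_{\widehat V}\sup_F\mathbf E|\widehat V-S(0)|\le\frac{C(\log\log N)^{98}}{(\log N)^{1+H}}.
\end{equation}
The infimum is over all estimators based on $N$ independent copies of $(B,Z)$, and our algorithm attains the upper bound. The same bounds hold for the loss of a learned stopping rule. For elliptic SDEs, the exponent $1/8$ thus becomes $3/2$, which cannot be improved. The rate is faster, by nearly a full factor $\log N$, than the error $(\log N)^{-H}$ of the best quantization of fractional Brownian motion by $N$ paths \cite{DS}.

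The upper bound has three ingredients. The first is a Jackson inequality (Theorem \ref{jackson}). Once the noise is known at $m$ times, the rest of the path has size about $m^{-H}$. The inequality shows that allowing interactions among about $m$ of the remaining variables gains a further factor $1/m$, and one can afford $m\approx\log N$. Hermite approximation and learning of Lipschitz maps for Hilbert norms are studied in \cite{AGM,BK}; see also \cite{Liu}. Our inequality concerns the maximum norm. The closest results we know are those of Austin \cite{Austin} and of Ivanisvili, Vershynin and Xie \cite{IVX}.

The second ingredient is entropy regularization, which keeps regression errors from accumulating exponentially. Regularized stopping is studied in \cite{DFX,FLC}. The local quadratic convergence of soft policy iteration \cite{Cen} and the use of decreasing temperatures \cite{SD} are known in reinforcement learning. Estimating Wiener chaos coefficients in place of solving a least squares system is an idea used by Lelong \cite{Lelong}. The third ingredient, needed for multiplicative noise, is a feedback change of measure in the spirit of the asymptotic couplings of \cite{HMS}. The lower bound uses a classical collision argument, which appears for discrete stopping problems in \cite{WR}. Our task there is to realize it with Lipschitz payoffs of the right size.

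Section \ref{prelim} constructs the architectures and Section \ref{dp} the algorithm. Section \ref{errors} contains the general error estimate and the convergence theorem. Sections \ref{regularity} and \ref{lowersec} prove the two sides of \eqref{main}, and Section \ref{final} records what is not covered. Theorem \ref{jackson} is proved in the Appendix.

\section{Preliminaries}\label{prelim}

The reward $Z$ is always continuous and adapted, with $\E\sup_{t\le1}|Z(t)|<\infty$. Given $n$, put $t_j=j/n$ and $\E_j=\E[\,\cdot\,|\F_{t_j}]$. A \emph{rule} is a sequence $p=(p_j)_{0\le j\le n}$ of $\F_{t_j}$-measurable stopping probabilities with $p_n=1$. We set
\[
\pi_{j,l}=p_l\prod_{i=j}^{l-1}(1-p_i),\qquad J(p)=\E\sum_{l=0}^n\pi_{0,l}Z(t_l).
\]
A rule is the uniform mixture over $v\in(0,1)$ of the stopping times $\min\{t_j:\sum_{l\le j}\pi_{0,l}\ge v\}$. Hence $J(p)\le S(0)$.

The data are $N$ independent copies of $(B,Z)$. The symbol $\mathbf E$ integrates over the data, while $\E$ integrates over a new path with the data frozen. We use only the first $2^{\lfloor\log_2N\rfloor}$ paths, so we may assume that $N$ is a power of two. Put
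\[
\ell=\lceil(\log\log N)^2\rceil,\qquad M=2^\ell,\qquad q=\ell^6,\qquad \varsigma=e^{-q\ell},
\]
and let $m=2^{r_0}$ be the largest power of two not exceeding $\ell^{-14}\log N$. For each fixed $a>0$,
\begin{equation}\label{scales}
\ell^a=o(m),\qquad (\log N)^a=o(M),\qquad \exp(\ell^a)=N^{o(1)}.
\end{equation}
All estimates are for $N\ge N_0$. The constants $C,c,N_0$ may depend on $d$, on the bound $\Theta$ below and, from Section \ref{regularity} on, on the equation for $X$. They never depend on the reward.

\subsection{A reference measure}
Fix a progressively measurable drift $\vartheta$ with $|\vartheta|\le\Theta$. The drift may depend on $N$, but $\Theta$ may not. We shall take $\vartheta=0$ except for multiplicative noise. Let
\[
W(t)=B(t)+\int_0^t\vartheta\,ds,\qquad
\Gamma(t)=\exp\Big(-\int_0^t\vartheta\cdot dB-\frac12\int_0^t|\vartheta|^2ds\Big).
\]
Under $d\tP=\Gamma(1)d\PP$, the process $W$ is a Brownian motion. We write $\|\cdot\|_r$ for the norm of $L^r(\tP)$.

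Put $L=1$ if $\vartheta=0$, and $L=\exp(\ell^3)$ otherwise. Under either measure, $\log\Gamma$ is within $\Theta^2/2$ of a continuous martingale with bracket at most $\Theta^2$. So $\{\Gamma(t)\notin[1/L,L]\}$ has probability at most $\delta:=e^{-cq}$ under both measures, for some $c\in(0,1]$. For $\F_t$-measurable $g$ with $0\le g\le b$, this gives
\begin{equation}\label{switch}
\tE g\le L\,\E g+b\delta,\qquad \E g\le L\,\tE g+b\delta.
\end{equation}

\subsection{Approximation architectures}
Fix a multiple $t\in(0,1]$ of $1/M$. Let $\mathcal P_r\subset L^2([0,t];\R^d)$ consist of the functions which are affine on $I\cap[0,t]$ for each dyadic interval $I$ of length $2^{-r}$. The space $\mathcal P_{r+1}\ominus\mathcal P_r$ has an orthonormal basis $(\psi_i)_{i\in\mathcal B_r}$ in which every function is supported in one such interval, with at most $2d$ functions per interval. These functions are orthogonal to all affine functions. Together with an orthonormal basis of $\mathcal P_{r_0}$, the families with $r\ge r_0$ form an orthonormal basis $(\psi_i)$ of $L^2([0,t];\R^d)$.

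The variables $\xi_i=\int_0^t\psi_i\cdot dW$ are independent standard Gaussians under $\tP$. Call those coming from $\mathcal P_{r_0}$ \emph{coarse}, and those with $i\in\mathcal B_r$, $r_0\le r<\ell$, \emph{fine}. Let $\xi$ be the vector of the coarse and fine variables. It has at most $2dM$ entries and determines $W$ at the multiples of $1/M$ in $[0,t]$. At most $2dm$ entries are coarse, and they determine $W$ at the multiples of $1/m$ in $[0,t]$.

For a function $f(\xi)$, let $T_\rho f$ be its average when each fine coordinate is independently resampled with probability $1-e^{-\rho}$. Let $P_\varsigma f$ be the average of $f(e^{-\varsigma}\xi+\sqrt{1-e^{-2\varsigma}}\,\xi')$ over an independent copy $\xi'$. Define
\[
Q_tg=T_{1/m}P_\varsigma\,\tE[g\,|\,\xi].
\]
This operator is positive and preserves constants and $\tE$. By Jensen's inequality, it increases neither $\|g\|_r$, for $r\ge1$, nor $\tE(|g|-b)^+$.

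Let $\bh_\bk(\xi)$ be the orthonormal product Hermite polynomials. Write $|\bk|$ for the total degree and $\|\bk\|_0$ for the number of fine coordinates with $k_i\ne0$. Then
\[
Q_t\bh_\bk=\beta_\bk\bh_\bk,\qquad \beta_\bk=\exp\big(-\|\bk\|_0/m-\varsigma|\bk|\big).
\]
Our architecture at time $t$ is the span of the $\bh_\bk$ with $\bk\in\mathcal I_t:=\{\bk:\beta_\bk\ge e^{-q}\}$. At $t=0$ it consists of the constants, and $Q_0=\tE$. An index in $\mathcal I_t$ has at most $(2d+q)m$ nonzero entries, each at most $q/\varsigma$. Therefore
\begin{equation}\label{dim}
\nu:=\max_t|\mathcal I_t|\le(1+2dMq/\varsigma)^{(2d+q)m}\le\exp(C\ell^{13}m)\le N^{C/\ell}.
\end{equation}
The quality of this architecture comes from the next inequality, in which the gradient is measured by the sum of the absolute values of its entries.

\begin{theorem}\label{jackson}
Equip $\R^k$ with the standard Gaussian measure, and let $T_\rho$ resample all $k$ coordinates as above. For every exponent $q\ge2$, every $f\in W^{1,q}$ and every integer $r\ge0$,
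\[
\|f-T_{2^{-r}}f\|_q\le C\,q\,k^{1/q}(1+r)^2\,2^{-r}\,\Big\|\sum_{i=1}^k|\partial_if|\Big\|_q,
\]
where $C$ is an absolute constant.
\end{theorem}

For our parameters, $M^{1/q}\le2$ and $1+r_0\le\ell$. Applying the theorem with the coarse coordinates frozen, and then integrating over them, yields
\begin{equation}\label{jack}
\|f-T_{1/m}f\|_q\le\frac{Cq\ell^2}{m}\Big\|\sum_{i\ \mathrm{fine}}|\partial_if|\Big\|_q.
\end{equation}

\section{Dynamic programming with randomized exercise}\label{dp}

Fix $n\ge2$, and let $z_j$ be $Z(t_j)$ clipped to $[-n,n]$. For a temperature $\lambda>0$, define the values $V^\lambda_j$ and the continuation values $U^\lambda_j$ by
\[
V^\lambda_n=z_n,\qquad U^\lambda_j=\E_jV^\lambda_{j+1},\qquad V^\lambda_j=\lambda\log\big(e^{z_j/\lambda}+e^{U^\lambda_j/\lambda}\big).
\]
With $\Ent(x)=-x\log x-(1-x)\log(1-x)$, the cash flows of a rule $p$ are
\begin{equation}\label{cash}
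R_n=z_n,\qquad R_j=p_jz_j+(1-p_j)R_{j+1}+\lambda\Ent(p_j).
\end{equation}
By the chain rule for entropy,
\begin{equation}\label{entropy}
0\le R_j-\sum_{l\ge j}\pi_{j,l}z_l=-\lambda\sum_{l\ge j}\pi_{j,l}\log\pi_{j,l}\le\lambda\log(n+1).
\end{equation}
Put $\varphi(x)=\log(1+e^x)$.

\begin{lemma}\label{soft}
\textup{(i)} We have $V_j^\lambda=\max_p\E_jR_j$ and $U^\lambda_j=\max_p\E_jR_{j+1}$. Consequently,
\[
|U^\lambda_j-U^{\lambda'}_j|\le|\lambda-\lambda'|\log(n+1),
\]
and replacing $z$ by $z'$ changes $U_j^\lambda$ by at most $\E_j\max_{l>j}|z_l-z_l'|$.

\textup{(ii)} Let $(u_l)$ be adapted and $p_l=\varphi'((z_l-u_l)/\lambda)$ for $l<n$. Then
\[
0\le V^\lambda_j-\E_jR_j\le\frac\lambda{16}+\sum_{l=j}^{n-1}\E_j\Big(|u_l-U^\lambda_l|-\frac\lambda4\Big)^+.
\]
\end{lemma}

\begin{proof}
Put $x_l=(z_l-U^\lambda_l)/\lambda$ and $g_l=\varphi(x_l)-p_lx_l-\Ent(p_l)$. Since $-\Ent$ is the convex conjugate of $\varphi$, we have $g_l\ge0$, with equality for $p_l=\varphi'(x_l)$. As $V_j^\lambda=U_j^\lambda+\lambda\varphi(x_j)$, the two recursions give
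\[
V^\lambda_j-\E_jR_j=\lambda g_j+(1-p_j)\E_j[V^\lambda_{j+1}-R_{j+1}].
\]
Hence
\begin{equation}\label{gap}
V^\lambda_j-\E_jR_j=\lambda\,\E_j\sum_{l=j}^{n-1}g_l\prod_{i=j}^{l-1}(1-p_i).
\end{equation}
Together with \eqref{entropy}, this proves (i).

For (ii), put $y=(z_l-u_l)/\lambda$, so that $g_l=\varphi(x_l)-\varphi(y)-\varphi'(y)(x_l-y)$. We have $\varphi''(x)\le\varphi'(x)\le e^{|x-y|}p_l$. Thus $g_l\le p_l/16$ when $|x_l-y|\le1/4$. Since $g_l$ is $1$-Lipschitz in $x_l$, we always have $g_l\le p_l/16+(|x_l-y|-1/4)^+$. Insert this in \eqref{gap} and use $\sum_l\pi_{j,l}=1$.
\end{proof}

Thus errors of size $\lambda/4$ at all dates cost only $\lambda/16$ in total, however many dates there are.

\subsection{The Longstaff--Schwartz-type algorithm}
For each $n\in\{2,4,\dots,M\}$, put
\[
G=9n^2,\qquad\gamma=\frac1{9\log(n+1)},\qquad\lambda_s=8n(1+\gamma)^{-s}.
\]
Let $K$ be the first index with $\lambda_K\le1/n$, so that $K\le C\log^2(n+1)$. For $\lambda\le\lambda_0$, all cash flows and continuation values lie in $[-G,G]$.

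\medskip\noindent
\textbf{Step (0).} Split the data into $\ell^4$ batches of size $N'=\lfloor N/\ell^4\rfloor$. At most $C\ell^3$ of them will be used.

\smallskip\noindent
\textbf{Step (1).} For each $n$, start from $\widehat U^0_j=\lambda_0\log(n-j)$, $j<n$. For $s=1,\dots,K$, form the rule
\[
p^s_j=\varphi'\big((z_j-\widehat U^{s-1}_j)/\lambda_s\big)\quad(j<n),\qquad p^s_n=1.
\]
On a fresh batch, compute its cash flows $R^s_j$ at temperature $\lambda_s$ by \eqref{cash}. For $j<n$ and $\bk\in\mathcal I_{t_j}$, let $\widehat c_{j,\bk}$ be the batch mean of $R^s_{j+1}(\Gamma(t_j)\wedge L)\bh_\bk(\xi)$. Let $\widehat U^s_j$ be the function
\[
\check U^s_j=\sum_{\bk\in\mathcal I_{t_j}}\beta_\bk\,\widehat c_{j,\bk}\,\bh_\bk(\xi)
\]
clipped to $[-G,G]$.

\smallskip\noindent
\textbf{Step (2).} On one more batch, compute the mean reward of every rule from Step (1), with $Z$ clipped to $[-M,M]$ and no entropy term. Return the largest mean $\widehat V_N$ and the first rule $\widehat p_N$ which attains it.

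\medskip
As in \cite{LS}, realized cash flows are regressed on functions of the past. The regression is a ridge regression in which the Gram matrix is replaced by its known value under $\tP$. Once $Z$, $\Gamma$ and $\xi$ are available at the grid dates on each path, the algorithm takes $N^{1+o(1)}$ operations, by \eqref{scales} and \eqref{dim}. Its error is
\[
\err_N=\max\big\{|\widehat V_N-S(0)|,\ S(0)-J(\widehat p_N)\big\}.
\]

\section{Error estimates and convergence}\label{errors}

For $n\in\{2,4,\dots,M\}$, define the discretization and approximation errors
\begin{align*}
\Delta_n&=\E\sup_{|t-t'|\le1/n}|Z(t)-Z(t')|+\E\big(\sup_t|Z(t)|-n\big)^+,\\
a_n(\lambda)&=\max_{j<n,\ 1\le s\le K}\tE\Big(|Q_{t_j}U^{\lambda_s}_j-U^{\lambda_s}_j|-\frac\lambda{16}\Big)^+.
\end{align*}
Put $A_n=K(nL^2)^K$. We always have $A_n\le\exp(C\ell^5)$. If $\vartheta=0$, then $A_n$ depends only on $n$.

\begin{proposition}\label{oracle}
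There is a nonnegative function $\Xi_N$ of the data, with $\mathbf E\,\Xi_N\le N^{-1/3}$, such that for all $n\in\{2,4,\dots,M\}$ and $\lambda\in[1/n,n]$,
\[
\err_N\le4\Delta_n+4\lambda\log(n+1)+A_na_n(\lambda)+\Xi_N.
\]
\end{proposition}

\begin{proof}
Fix $n$ and put
\[
b_s=\max_{j<n}\E\big(|\widehat U^s_j-U^{\lambda_s}_j|-\lambda_s/8\big)^+.
\]
The initial function $\widehat U^0_j$ is the continuation value for zero rewards, and $|z_l|\le n=\lambda_0/8$. So $b_0=0$ by Lemma \ref{soft}(i). Since $\gamma\le1/9$,
\[
\lambda_{s-1}/8+(\lambda_{s-1}-\lambda_s)\log(n+1)=\lambda_s\big((1+\gamma)/8+1/9\big)\le\lambda_s/4.
\]
Lemma \ref{soft}(i) therefore gives $\E(|\widehat U^{s-1}_l-U_l^{\lambda_s}|-\lambda_s/4)^+\le b_{s-1}$. Write $U=U^{\lambda_s}_j$, $Y=\E_jR^s_{j+1}$ and $Q=Q_{t_j}$. By Lemma \ref{soft}(ii),
\begin{equation}\label{onestep}
\E(|Y-U|-\lambda_s/16)^+\le nb_{s-1},\qquad V^{\lambda_s}_0-\E R^s_0\le\lambda_s/16+nb_{s-1}.
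\end{equation}
By \eqref{switch} and Jensen's inequality,
\begin{equation}\label{prop1}
\tE(|QY-QU|-\lambda_s/16)^+\le Lnb_{s-1}+2G\delta.
\end{equation}

Next let $Y'=Y\min\{1,L/\Gamma(t_j)\}$, so that $\|Y-Y'\|_1\le G\delta$. Given the earlier batches, $\widehat c_{j,\bk}$ has mean $c_{j,\bk}=\tE[Y'\bh_\bk]$. Its variance is at most $G^2L/N'$, because $(\Gamma\wedge L)^2\le L\Gamma$. Hence
\[
\eta_s:=\max_{j<n}\Big(\sum_{\bk\in\mathcal I_{t_j}}|\widehat c_{j,\bk}-c_{j,\bk}|^2\Big)^{1/2}
\quad\text{satisfies}\quad \mathbf E\,\eta_s\le nG\sqrt{L\nu/N'}.
\]
The terms of $QY'$ outside $\mathcal I_{t_j}$ have $L^2$ norm at most $Ge^{-q}\le G\delta$. Thus $\|\check U^s_j-QY\|_1\le\eta_s+2G\delta$. Clipping does not increase the distance to $U$. Combining this with \eqref{prop1} and the definition of $a_n$, and returning to $\PP$ by \eqref{switch}, we get
\begin{equation}\label{rec}
b_s\le nL^2\big(b_{s-1}+a_n(\lambda_s)+\eta_s+6G\delta\big).
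\end{equation}

Given $\lambda$, let $s\le K$ be the last index with $\lambda_s\ge\lambda$. Then $s\ge1$ and $\lambda_s\le2\lambda$. The function $a_n$ is nonincreasing, so iterating \eqref{rec} gives
\[
nb_{s-1}\le A_n\big(a_n(\lambda)+\max_{u\le K}\eta_u+6G\delta\big).
\]
Here $6GA_n\delta\le\exp(C\ell^5-c\ell^6)\le1/M\le\lambda$.

Rounding stopping times up to the grid shows that $V_0^{\lambda_s}\ge S(0)-\Delta_n$. By \eqref{entropy}, $J(p^s)\ge\E R^s_0-\lambda_s\log(n+1)-\Delta_n$. With \eqref{onestep}, we conclude that
\[
S(0)-J(p^s)\le2\Delta_n+4\lambda\log(n+1)+A_na_n(\lambda)+A_n\max_u\eta_u.
\]

Finally, let $\eta'$ be the largest deviation of a mean in Step (2) from its expectation given the earlier batches. Then $\mathbf E\,\eta'\le\ell^4M/\sqrt{N'}$. The mean computed for any rule $p$ is within $\Delta_n+\eta'$ of $J(p)$, and $J(p)\le S(0)$. Therefore $\err_N\le S(0)-J(p^s)+2\Delta_n+2\eta'$. Let $\Xi_N$ be $2\eta'$ plus the sum over $n$ of the terms $A_n\max_u\eta_u$. By \eqref{scales} and \eqref{dim}, $\mathbf E\,\Xi_N\le N^{-1/2+o(1)}$.
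\end{proof}

\begin{theorem}\label{consistency}
Let $Z$ be continuous and adapted with $\E\sup_t|Z(t)|<\infty$. Run the algorithm with $\vartheta=0$. Then $\widehat V_N\to S(0)$ and $J(\widehat p_N)\to S(0)$ almost surely as $N\to\infty$.
\end{theorem}

\begin{proof}
Fix $n$ and $j$. Let $g$ be a polynomial in the Wiener integrals of functions in some $\mathcal P_r$. Once $r_0\ge r$, it depends on the coarse coordinates only, so $Q_{t_j}g=P_\varsigma g\to g$ in $L^2$. Such polynomials are dense in $L^2(\F_{t_j})$, and the $Q_{t_j}$ are contractions. Hence $Q_{t_j}$ converges strongly to the identity on that space.

The number $A_n$ and the finitely many variables $U^{\lambda_s}_j$ do not depend on $N$. So $A_na_n(1/n)\to0$. Also $\Xi_N\to0$ almost surely, since its expectations are summable over powers of two. Proposition \ref{oracle} gives
\[
\limsup_N\err_N\le4\Delta_n+4n^{-1}\log(n+1)\quad\text{a.s.}
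\]
The right side tends to zero as $n\to\infty$, by dominated convergence.
\end{proof}

\section{Regularity of continuation values and rates for path-dependent SDEs}\label{regularity}

We consider non-anticipative functionals of a time $t\in[0,1]$ and a c\`adl\`ag path $y:[0,1]\to\R^d$. The word Lipschitz refers to the distance
\[
d_{1/2}\big((t,y),(t',y')\big)=|t-t'|^{1/2}+\sup_s|y(s\wedge t)-y'(s\wedge t')|.
\]
Let $\alpha$ be a bounded Lipschitz functional with values in $\R^d$. The state satisfies one of the following assumptions.

\medskip\noindent
\textbf{Assumption I.} $X(t)=x+\int_0^t\alpha(s,X)ds+\int_0^t\sigma(s,X)dB(s)$, where $\sigma$ is a bounded Lipschitz functional whose values are invertible $d\times d$ matrices, and $\sigma^{-1}$ is bounded. In this case $H:=1/2$.

\smallskip\noindent
\textbf{Assumption II.} $X(t)=x+\int_0^t\alpha(s,X)ds+\sigma B^H(t)$, where $\sigma$ is a nonzero constant $d\times d$ matrix, $H\in(0,1)$ and $B^H(t)=\int_0^t(t-s)^{H-1/2}dB(s)$.

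\medskip
The reward is $Z(t)=F(t,X)$, where $F$ belongs to the class $\Lip$ of $1$-Lipschitz functionals with $|F(0,x)|\le1$. Kolmogorov's continuity criterion and the bound $\E\sup|Z|^2\le C$ give
\begin{equation}\label{Delta}
\Delta_M\le CM^{-H/2}.
\end{equation}

\subsection{Pathwise form of the continuation values}
Fix $t=t_j$. Under Assumption I, let $Y$ be the restriction of $X$ to $[0,t]$. Under Assumption II, let $Y$ be the continuous process
\[
Y(s)=\int_0^{s\wedge t}(s-v)^{H-1/2}dB(v),\qquad 0\le s\le1.
\]

\begin{lemma}\label{pathwise}
For $\lambda\le\lambda_0$ we have $U^\lambda_j=\mathbf U(Y)$, where $|\mathbf U|\le G$ and $\mathbf U$ is $C$-Lipschitz for the uniform norm. The functional $\mathbf U$ is defined on c\`adl\`ag paths under Assumption I and on continuous paths under Assumption II.
\end{lemma}

\begin{proof}
For a deterministic path $y$, define $X^y$ as follows. Under Assumption I, continue $y$ after time $t$ by the SDE. Under Assumption II, solve the equation with $y+B^H-Y$ in place of $B^H$. In both cases $X^y$ depends only on the increments of $B$ after $t$. Gronwall's lemma, combined with Doob's inequality in the first case, gives $\E\sup|X^y-X^{y'}|\le C\sup|y-y'|$.

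Let $\mathbf U(y)$ be the continuation value at date $j$ for the clipped rewards $F(t_l,X^y)$. It is deterministic, and it is $C$-Lipschitz by Lemma \ref{soft}(i). If $Y'$ is an $\F_t$-measurable path with countably many values, the continuation value for $X^{Y'}$ is $\mathbf U(Y')$. Approximate the continuous path $Y$ uniformly by such paths. The same stability estimate, conditional on $\F_t$, gives the claim.
\end{proof}

Under Assumption II we take $\vartheta=0$. Under Assumption I we choose a drift which ties $X$ to an Euler scheme with $m$ steps. Put $\underline s=\lfloor ms\rfloor/m$ and $\kappa=m/q^3$, and let $\Pi$ be the projection onto the unit ball of $\R^d$. Define
\begin{equation}\label{drift}
\begin{gathered}
\vartheta(s)=\sigma(s,X)^{-1}\big\{\alpha(s,X)+\Pi\big(\kappa[X(s)-\bar X(s)]\big)\big\},\\
\bar X(s)=x+\int_0^s\bar\sigma\,(dB+\vartheta\,dv),\qquad
\bar\sigma(s)=\sigma\big(\underline s,\bar X(\underline{\,\cdot\,})\big).
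\end{gathered}
\end{equation}
On each interval $[i/m,(i+1)/m)$, this is an ordinary differential equation for $\bar X-\bar\sigma B$ with a Lipschitz right side. So it has a unique adapted solution. The drift is bounded uniformly in $N$ and does not involve $F$. With $D=X-\bar X$, we have
\begin{equation}\label{D}
d\bar X=\bar\sigma\,dW,\qquad dD=-\Pi(\kappa D)\,ds+\big(\sigma(s,X)-\bar\sigma\big)dW.
\end{equation}

\subsection{Approximation of the continuation values}

\begin{theorem}\label{approx}
Suppose that Assumption I or II holds, with $\vartheta$ chosen as above. Let $F\in\Lip$, $n=M$, $j<n$ and $0<\lambda\le\lambda_0$. Then $U^\lambda_j-Q_{t_j}U^\lambda_j=g_1+g_2$, where
\[
\|g_1\|_q\le\varepsilon_N:=C\ell^{48}(\log N)^{-1-H},\qquad \|g_2\|_1\le4G\,3^{-q}.
\]
\end{theorem}

\begin{proof}
The case $j=0$ is trivial. Otherwise write $U=U_j^\lambda$, $t=t_j$ and $Q=Q_t$. We shall choose a function $f(\xi)$ close to $U$ and use
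\begin{equation}\label{split}
U-QU=(\mathrm{Id}-Q)(U-f)+(f-T_{1/m}f)+T_{1/m}(f-P_\varsigma f).
\end{equation}
Part 1 treats Assumption II, and Parts 2--4 treat Assumption I.

\medskip\noindent
\textbf{Part 1: fractional noise.} Extend $\psi_i$ by zero after $t$, and put $y_i(s)=\int_0^s(s-v)^{H-1/2}\psi_i(v)dv$. These functions are continuous and uniformly bounded, and $Y=\sum_i\xi_iy_i$.

Let $i\in\mathcal B_r$, with $\psi_i$ supported in $[a,a+w]$, where $w=2^{-r}$. Then $y_i(s)=0$ for $s\le a$. For $s\le a+2w$, the Cauchy--Schwarz inequality gives $|y_i(s)|\le Cw^H$. For $s>a+2w$, we may subtract from the kernel its first-order Taylor polynomial in $v$, which gives $|y_i(s)|\le Cw^H((s-a)/w)^{H-5/2}$. Since $H-5/2<-1$,
\begin{equation}\label{local}
\sup_s\sum_{i\in\mathcal B_r}|y_i(s)|\le C2^{-rH}.
\end{equation}
Moreover $\|\max_{i\in\mathcal B_r}|\xi_i|\|_q\le C\sqrt{q+r}$, so the series for $Y$ converges uniformly.

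Let $f=\mathbf U(\sum\xi_iy_i)$, with the sum restricted to the coarse and fine coordinates. Lemma \ref{pathwise} and \eqref{local} give
\[
\|U-f\|_q\le C\sqrt q\,M^{-H},\qquad
\sum_{i\ \mathrm{fine}}|\partial_if|\le Cm^{-H}\ \text{a.e.},\qquad
\|f-P_\varsigma f\|_q\le CM\sqrt{q\varsigma}.
\]
The middle bound holds because $f$ is $Cm^{-H}$-Lipschitz in the fine coordinates for the maximum norm. By \eqref{jack}, \eqref{split} and \eqref{scales},
\[
\|U-QU\|_q\le Cq\ell^2m^{-1-H}\le C\ell^{36}(\log N)^{-1-H}.
\]
This proves the claim with $g_2=0$.

\medskip\noindent
\textbf{Part 2: an explicit approximation of the elliptic SDE.} We work under $\tP$. For integrals with values in any Euclidean space, with the Hilbert--Schmidt norm on integrands, Zakai's moment inequality \cite{Zakai} and Doob's inequality give
\begin{equation}\label{bdg}
\Big\|\sup_{s\le b}\Big|\int_0^s\phi\,dW\Big|\Big\|_q\le2\sqrt q\Big(\int_0^b\|\phi(s)\|_q^2\,ds\Big)^{1/2}.
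\end{equation}
We also use that taking the maximum of at most $M$ variables costs at most a factor $M^{1/q}\le2$ in $L^q$.

Let $\mathcal J\phi(s)=\int_0^se^{-\kappa(s-v)}\phi(v)dW(v)$. Cut $[0,1]$ into intervals of length $1/\kappa$, apply \eqref{bdg} on each, and sum a geometric series. This gives
\begin{equation}\label{conv}
\big\|\sup_s|\mathcal J\phi(s)|\big\|_q\le C\sqrt{q/\kappa}\,\sup_s\|\phi(s)\|_q,\qquad\text{where }\sqrt{q/\kappa}=q^2m^{-1/2}\to0.
\end{equation}

Put $\tau=\inf\{s:\kappa|D(s)|\ge1\}\wedge1$, $\phi=(\sigma(\cdot,X)-\bar\sigma)1_{[0,\tau]}$ and $D^*=\sup|\mathcal J\phi|$. By \eqref{D}, $D=\mathcal J\phi$ on $[0,\tau]$. Since $\sigma$ is bounded and Lipschitz,
\[
|\phi|\le C\big(m^{-1/2}+\sup_s|W(s)-W(\underline s)|+D^*\big).
\]
Thus $\|D^*\|_q\le Cq^2m^{-1/2}(\sqrt{q/m}+\|D^*\|_q)$. The norm is finite because $\phi$ is bounded, so the last term can be absorbed. We obtain
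\begin{equation}\label{Dstar}
\|D^*\|_q\le Cq^{5/2}/m,\qquad \tP(\tau<1)\le(\kappa\|D^*\|_q)^q\le(Cq^{-1/2})^q\le3^{-q}.
\end{equation}

Now put $\hat s=\lfloor Ms\rfloor/M$ and
\begin{gather*}
\phi^\circ(s)=\sigma\big(\hat s,\bar X(\hat{\,\cdot\,})\big)-\bar\sigma(s),\qquad
D^\circ(s)=\int_0^se^{-\kappa(s-\hat v)}\phi^\circ(v)dW(v),\\
X^\circ(s)=\bar X(\hat s)+D^\circ(\hat s),\qquad f=\mathbf U\big(X^\circ|_{[0,t]}\big).
\end{gather*}
The variable $f$ depends only on $W$ at the multiples of $1/M$ in $[0,t]$, so it is a function of $\xi$. On $[0,\tau]$, the process $D-D^\circ$ is $\mathcal J$ applied to $(\phi(v)-e^{-\kappa(v-\hat v)}\phi^\circ(v))1_{\{v\le\tau\}}$. This integrand is bounded by
\[
C\big(D^*+M^{-1/2}+\sup_s|W(s)-W(\hat s)|+\kappa/M\big),
\]
whose $L^q$ norm is at most $Cq^{5/2}/m$. Also $\|\sup_s|X(s)-X(\hat s)|\|_q\le C\sqrt{q/M}$. By \eqref{conv}, \eqref{Dstar} and Lemma \ref{pathwise},
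\begin{equation}\label{Uf}
\|(U-f)1_{\{\tau=1\}}\|_q\le Cq^{9/2}m^{-3/2},\qquad\|(U-f)1_{\{\tau<1\}}\|_1\le2G\,3^{-q}.
\end{equation}

\medskip\noindent
\textbf{Part 3: the gradient of $f$.} In $f$ and in the first term of $\phi^\circ$, the functionals $\mathbf U$ and $\sigma(\hat s,\cdot)$ are evaluated on step paths over a fixed grid. They are therefore Lipschitz functions of finitely many variables. We mollify them, which preserves their bounds and Lipschitz constants and changes their values by at most $1/M$. The mollification is removed in \eqref{fT} by passing to the limit. If $g$ is smooth and $C$-Lipschitz for the uniform norm, and $y$ is a step path depending smoothly on the coordinates in a set $\mathcal S$, the chain rule gives
\begin{equation}\label{chain}
\sum_{i\in\mathcal S}|\partial_ig(y)|\le C\max_s\sum_{i\in\mathcal S}|\partial_iy(s)|.
\end{equation}

Fix $r_0\le r<\ell$, $w=2^{-r}$ and a multiple $s\le t$ of $1/M$. On $[0,t]$, the coefficient $\bar\sigma$ depends only on the coarse coordinates. For $i\in\mathcal B_r$ we thus have $\partial_i\bar X(s)=\bar\sigma(s)\int_0^s\psi_i$. This is at most $C\sqrt w$ in norm, and it vanishes outside the interval supporting $\psi_i$. With \eqref{chain},
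\begin{equation}\label{grad1}
\sum_{i\in\mathcal B_r}|\partial_i\bar X(s)|\le C\sqrt w,\qquad
\sum_{i\in\mathcal B_r}|\partial_i\phi^\circ(v)|\le C\sqrt w\quad(v\le t).
\end{equation}
Differentiating the finite sum which defines $D^\circ(s)$ gives $\partial_iD^\circ(s)=I_i+I_i'$, where
\[
I_i=\int_0^se^{-\kappa(s-\hat v)}\partial_i\phi^\circ(v)\,dW(v),\qquad
I_i'=\int_0^se^{-\kappa(s-\hat v)}\phi^\circ(v)\psi_i(v)\,dv.
\]
The integrands $\partial_i\phi^\circ$ are adapted. By \eqref{bdg} and \eqref{grad1}, the vector $(I_i)_{i\in\mathcal B_r}$ has $L^q$ norm at most $C\sqrt{qw/\kappa}$. As $|\mathcal B_r|\le2d/w$, the Cauchy--Schwarz inequality gives $\|\sum_{i\in\mathcal B_r}|I_i|\|_q\le C\sqrt{q/\kappa}$.

For $I'_i$, suppose first that the supporting interval $[a,a+w]$ lies in $[0,s]$. The function $\psi_i$ has mean zero and $L^1$ norm at most $\sqrt w$. On $[a,a+w)$, the coefficient $\bar\sigma$ is constant, so the oscillation of $\phi^\circ$ there has $L^q$ norm at most $C\sqrt{qw}$. Since $\phi^\circ$ is bounded and $\kappa w\le1$,
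\[
\|I_i'\|_q\le C\sqrt w\,e^{-\kappa(s-a)}\big(\sqrt{qw}+\kappa w\big).
\]
The exponential factors sum to at most $C/(\kappa w)$. These terms therefore contribute at most $C(\sqrt q/\kappa+\sqrt w)$. At most one further interval contributes, and it adds at most $C\sqrt w$.

All these bounds are at most $C\sqrt{q/\kappa}$, because $w\le1/m\le1/\kappa\le1$. Sum over $r$, take the maximum over $s$, and apply \eqref{chain} to $\mathbf U$. We get $\|\sum_{i\ \mathrm{fine}}|\partial_if|\|_q\le C\ell q^2m^{-1/2}$. By \eqref{jack},
\begin{equation}\label{fT}
\|f-T_{1/m}f\|_q\le C\ell^3q^3m^{-3/2}.
\end{equation}

\medskip\noindent
\textbf{Part 4: conclusion.} Let $W'=e^{-\varsigma}W+\sqrt{1-e^{-2\varsigma}}\,W''$, where $W''$ is an independent Brownian motion. Build the Euler scheme $\bar X'$, its coefficient $\bar\sigma'$ and the variable $f'$ from $W'$ in place of $W$. Then
\[
\bar X-\bar X'=\int(\bar\sigma-\bar\sigma')\,dW+\int\bar\sigma'\,d(W-W').
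\]
By \eqref{bdg}, the function $h(s)=\|\sup_{v\le s}|\bar X(v)-\bar X'(v)|\|_q^2$ satisfies $h(s)\le Cq\varsigma+Cq\int_0^sh$. So $h(1)\le e^{Cq}\varsigma$. Decomposing the difference of the two versions of $D^\circ$ in the same way, at each grid time, gives
\[
\|f-P_\varsigma f\|_q\le\|f-f'\|_q\le e^{Cq}\sqrt\varsigma\le1/M.
\]
Insert this, \eqref{Uf} and \eqref{fT} in \eqref{split}, with $g_2=(\mathrm{Id}-Q)[(U-f)1_{\{\tau<1\}}]$. The theorem follows because $q^{9/2}m^{-3/2}\le C\ell^{48}(\log N)^{-3/2}$.
\end{proof}

\begin{corollary}\label{rate}
Run the algorithm with the drift \eqref{drift} under Assumption I, or with $\vartheta=0$ under Assumption II. Then, for large $N$,
\[
\sup_{F\in\Lip}\mathbf E\,\err_N\le\frac{C(\log\log N)^{98}}{(\log N)^{1+H}}.
\]
For each $F\in\Lip$, almost surely, $\err_N$ itself obeys this bound for all large $N$.
\end{corollary}

\begin{proof}
Apply Proposition \ref{oracle} with $n=M$ and $\lambda=48\varepsilon_N$. For $y\ge0$ and $b>0$ we have $(y-b)^+\le y^q/b^{q-1}$. Theorem \ref{approx} thus gives $a_M(\lambda)\le(3\varepsilon_N+4G)3^{-q}$. Since $A_M\le\exp(C\ell^5)$ and $q=\ell^6$, we get $A_Ma_M(\lambda)\le1/M$. By \eqref{Delta} and \eqref{scales},
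\[
\err_N\le C\ell^{49}(\log N)^{-1-H}+\Xi_N.
\]
The first claim follows by taking expectations. The second holds because $(\log N)^2\,\mathbf E\,\Xi_N$ is summable over powers of two.
\end{proof}

Under Assumption II, the algorithm uses neither $H$ nor the coefficients. Under either assumption, it reaches accuracy $\varepsilon$ with $\exp(\varepsilon^{-1/(1+H)+o(1)})$ paths.

\section{A lower bound for independent paths}\label{lowersec}

In this section a procedure may know the equation for $X$, but it sees $F$ only through the data. A learned stopping time $\widehat\tau$ may use the data, independent randomization, and the new path of $(B,Z)$ up to the current time.

\begin{theorem}\label{lower}
Fix a state $X$ satisfying Assumption I or II. For large $N$, every estimator $\widehat V$ and every learned stopping time $\widehat\tau$ based on $N$ independent copies of $(B,Z)$ satisfy
\[
\sup_{F\in\Lip}\mathbf E|\widehat V-S(0)|\ge\frac c{(\log N)^{1+H}},\qquad
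\sup_{F\in\Lip}\big(S(0)-\mathbf E\,\E Z(\widehat\tau)\big)\ge\frac c{(\log N)^{1+H}}.
\]
\end{theorem}

\begin{proof}
\textbf{Part 1: reading bits from the path.} Put $k=\lceil8\log N\rceil$ and $h=1/(4k)$. Let $s_i=ih$ and $s_{k+i}=1/2+ih$ for $1\le i\le k$. Choose a coordinate $X^1$ whose row of $\sigma$ is nonzero. We can write
\[
X^1(s_i)=\mu_i+\sigma_i\zeta_i+\eta_i,\qquad \sigma_i\ge\varrho:=c_0h^H,\qquad \E[|\eta_i|\,|\,\F_{s_i-h}]\le Ch.
\]
Here $c_0>0$ depends only on the model, $\mu_i$ and $\sigma_i$ are $\F_{s_i-h}$-measurable, and $\zeta_i$ is standard Gaussian and independent of $\F_{s_i-h}$. The term $\eta_i$ collects the drift over $[s_i-h,s_i]$ and, under Assumption I, the error made by freezing $\sigma$ at time $s_i-h$.

For $v\in[0,\varrho)$, consider the lattice $v+\varrho\mathbb Z$ and the bits
\[
b_i(y)=\lfloor(y^1(s_i)-v)/\varrho\rfloor\bmod2.
\]
A Gaussian law with standard deviation at least $\varrho$ is within $0.4$ in total variation of its shift by $\varrho$. So it gives each value of the bit probability at most $0.7$. Its density has sum at most $1.4/\varrho$ over any translate of the lattice, so it gives mass at most $0.03$ to the $\varrho/100$-neighbourhood of the lattice. Since $h/\varrho\to0$, each value of $b_i(X)$ has conditional probability at most $0.73+Ch/\varrho\le3/4$ given $\F_{s_i-h}$.

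Write $b=(b',b'')$ for the two words of length $k$, and put $\varpi=(3/4)^k=o(N^{-2})$. For every word $a$,
\begin{equation}\label{words}
\PP(b'(X)=a)\le\varpi,\qquad\PP(b''(X)=a\,|\,\F_{1/2})\le\varpi.
\end{equation}
Let $\epsilon=\varrho/(8k)$, so that $\epsilon\ge c(\log N)^{-1-H}$. Define
\[
\chi(y)=\epsilon\wedge\min_{i\le2k}\operatorname{dist}\big(y^1(s_i),v+\varrho\mathbb Z\big).
\]
The average of $\PP(\chi(X)<\epsilon)$ over $v$ is at most $2k\cdot2\epsilon/\varrho=1/2$. Fix $v$ such that $\E\chi(X)\ge\epsilon/2$.

\medskip\noindent
\textbf{Part 2: the payoffs.} For $\theta:\{0,1\}^{2k}\to\{-1,1\}$, put $g_\theta(y)=\chi(y)\theta(b(y))$. This function is $1$-Lipschitz for the uniform norm. Indeed, $\chi$ is $1$-Lipschitz. If $b_i(y)\ne b_i(\tilde y)$ for some $i$, a lattice point lies between the two values at $s_i$, and then $\chi(y)+\chi(\tilde y)\le|y^1(s_i)-\tilde y^1(s_i)|$.

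Let $\Upsilon$ be piecewise affine, with values $0,0,1,1,0$ at the times $0,\frac14,\frac12,\frac34,1$. Set
\[
F_\theta(t,y)=-\epsilon\Upsilon(t)+(4t-3)^+g_\theta(y).
\]
Since $g_\theta$ depends only on $y|_{[0,3/4]}$ and $8\epsilon\le1$, we have $F_\theta\in\Lip$. Its reward does not depend on $\theta$ up to time $3/4$, and
\begin{equation}\label{shape}
Z(1/4)=0,\qquad Z(1)=g_\theta(X),\qquad Z(t)\le g_\theta(X)1_{\{t>1/2\}}.
\end{equation}
In particular, its value $S_\theta$ lies in $[0,\epsilon]$.

\medskip\noindent
\textbf{Part 3: two priors.} Under the prior $\mathsf P_1$, the function $\theta$ depends only on $b'$, and its $2^k$ values are independent uniform signs. Stopping at $1/4$ when the sign is negative, and at $1$ otherwise, shows that
\[
\int S_\theta\,d\mathsf P_1\ge\tfrac12\E\chi(X)\ge\epsilon/4.
\]
Under $\mathsf P_0$, all $2^{2k}$ values are independent uniform signs. By \eqref{shape}, $S_\theta\le\E|\E[g_\theta(X)|\F_{1/2}]|$. Orthogonality of the signs and \eqref{words} give
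\[
\Big(\int S_\theta\,d\mathsf P_0\Big)^2\le\E\sum_a\big(\E[\chi(X)1_{\{b''(X)=a\}}|\F_{1/2}]\big)^2\le\epsilon^2\varpi.
\]

With probability at least $1-N^2\varpi$, the $N$ sampled words $b'$ are distinct. Given Brownian paths with this property, the $N$ observed signs are independent and uniform under both priors. So the two laws of the data are within $N^2\varpi$ in total variation. We may clip $\widehat V$ to $[0,\epsilon]$. Its means under the two priors then differ by at most $\epsilon N^2\varpi$. The sum of its two Bayes risks is therefore at least
\[
\epsilon\big(1/4-\sqrt\varpi-N^2\varpi\big)\ge\epsilon/5.
\]
This proves the first bound.

For the second bound, use $\mathsf P_1$. The event $\{\widehat\tau>1/2\}$ is determined by the data, the randomization and the new Brownian path. Except with probability $N\varpi$, the new word $b'$ does not occur in the data. Its sign is then uniform given all these variables. By \eqref{shape}, the average reward of $\widehat\tau$ is at most $\epsilon N\varpi=o(\epsilon)$, while the average value is at least $\epsilon/4$.
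\end{proof}

\section{Final remarks}\label{final}

Corollary \ref{rate} and Theorem \ref{lower} identify $1+H$ as the minimax exponent under Assumptions I and II. We have not tried to reduce the power of $\log\log N$, and we do not know whether such a factor is needed. The threshold $N_0$ is very large, so the results are asymptotic and make no claim about practical sample sizes.

The rates in \cite{BORS} are stated for coefficients and payoffs which are Lipschitz for the Skorokhod metric. Such functionals are Lipschitz for $d_{1/2}$, so our upper bound applies to them when $\sigma$ is uniformly elliptic. Our lower bound is proved for the larger class $\Lip$. Degenerate multiplicative noise, which \cite{BORS} allows, is covered by Theorem \ref{consistency} and Proposition \ref{oracle}, but we have not determined its rate. Finally, the lower bound concerns independent paths. It does not apply to methods which choose where to evaluate the payoff, such as that of \cite{GC}.

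\section{Appendix}

We prove Theorem \ref{jackson}. All norms and expectations refer to the standard Gaussian measure, and $[f]=\|\sum_i|\partial_if|\|_q$. Let $E_i$ integrate out the $i$-th coordinate. Then $T_\rho=e^{-\rho\mathcal A}$, where $\mathcal A=\sum_i(\mathrm{Id}-E_i)$. The operator $T_\rho$ is an average of products $E_{\mathcal S}=\prod_{i\in\mathcal S}E_i$, and $\partial_iE_{\mathcal S}f=1_{\{i\notin\mathcal S\}}E_{\mathcal S}\partial_if$. Hence $\|T_\rho f\|_q\le\|f\|_q$ and $[T_\rho f]\le[f]$.

\begin{lemma}\label{interp}
For $g\in W^{1,q}$ and $\rho>0$,
\[
\|g-T_\rho g\|_q^2\le6qk^{1/q}\rho\,[g]\,\|g\|_q.
\]
\end{lemma}

\begin{proof}
In one variable, consider Stein's operator
\[
Sg(x)=e^{x^2/2}\int_x^\infty\big(g(y)-\E g\big)e^{-y^2/2}dy.
\]
It annihilates constants and maps $\bh_a$ to $\bh_{a-1}/\sqrt a$, so its norm on $L^2$ is $1$. For $x<0$, the integral equals minus the integral over $(-\infty,x)$. Thus its norm on $L^\infty$ is at most $2\sqrt{\pi/2}<3$. By Riesz--Thorin interpolation, its norm on $L^q$ is at most $3$. Let $S_i$ be this operator acting on the $i$-th coordinate. Then
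\[
\big\|\max_i|S_ig|\big\|_q\le3k^{1/q}\|g\|_q,\qquad \E[\phi\,\mathcal Ag]=\sum_i\E[\partial_i\phi\,S_ig].
\]
The identity is immediate for Hermite polynomials. It extends by density to $g\in L^q$ and $\phi\in W^{1,q/(q-1)}$.

Put $u=g-T_\rho g=\int_0^\rho\mathcal AT_sg\,ds$ and $\phi=|u|^{q-2}u$. By H\"older's inequality,
\begin{align*}
\|u\|_q^q&=(q-1)\int_0^\rho\E\Big[|u|^{q-2}\sum_i\partial_iu\,S_iT_sg\Big]ds\\
&\le q\rho\,\|u\|_q^{q-2}\,[u]\cdot3k^{1/q}\|g\|_q.
\end{align*}
Since $[u]\le2[g]$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{jackson}]
We use Marchaud's doubling argument from classical approximation theory. We may assume $[f]>0$. Put $\omega(\rho)=\|f-T_\rho f\|_q$ and $b=12qk^{1/q}[f]$. Lemma \ref{interp}, applied to $g=f-T_\rho f$, gives
\[
\|(\mathrm{Id}-T_\rho)^2f\|_q^2\le b\rho\,\omega(\rho).
\]
The identity $2(\mathrm{Id}-T_\rho)=(\mathrm{Id}-T_{2\rho})+(\mathrm{Id}-T_\rho)^2$ then yields
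\[
2\omega(\rho)\le\omega(2\rho)+\sqrt{b\rho\,\omega(\rho)}.
\]
In terms of $y(\rho)=\sqrt{\omega(\rho)/(b\rho)}$, this reads $y(\rho)^2\le y(2\rho)^2+y(\rho)/2$. It follows that $y(\rho)\le y(2\rho)+1/2$.

The Maurey--Pisier inequality \cite{Pisier} states that $\|f-\E f\|_q\le C\sqrt q\,\|\,|\nabla f|\,\|_q$. Hence $\omega(1)\le2\|f-\E f\|_q\le Cb$, that is, $y(1)\le C$. Therefore $y(2^{-r})\le C+r/2$, and $\omega(2^{-r})\le b\,2^{-r}(C+r/2)^2$.
\end{proof}

\end{document}
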